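# Higher-order decomposability of inequality indices: An ordinal foundation for sample representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axiomatization of the higher-order Gini indices assumes sample representability, that is, that an index is the expectation of a function of $n$ independent draws. We derive this form from an ordinal axiom. Consider an index of finitely supported distributions that satisfies the strict transfer principle, a Lipschitz regularity condition and a nondegeneracy condition. Three statements are then equivalent: the index satisfies an independence axiom of order $n$; the inequality of a union of $n+1$ groups is some function of their sizes, their means and the inequality of their proper unions; and, given the mean, the index is an increasing transform of one $n$-sample expectation. This extends Shorrocks' aggregation theorem to every order, and nondegeneracy cannot be dropped. Under the same conditions, we identify the scale-invariant solutions and obtain an ordinal axiomatization of polynomial utility. Among normalized, strictly mixture-concave deviation measures that are continuous in the probabilities and satisfy the strict transfer principle, second-order independence singles out the Gini deviation, with no further regularity assumption.

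**Keywords:** Gini coefficient, subgroup decomposability, independence axiom, polynomial utility, Choquet integrals

## 1 Introduction

Inequality is often measured in populations made up of regions or social groups, and a basic question is what must be known about the parts in order to know the whole. Shorrocks (1984) studied indices whose value is a function of the sizes, means and inequality values of the subgroups. He showed that they are monotone transforms of additive indices, and that scale invariance leaves only the generalized entropy family.

The Gini coefficient is not in that family. It does, however, satisfy the next condition in line: the Gini coefficient of three groups is determined by their sizes and means and by the Gini coefficients of the groups and of their *pairwise unions*. The reason is that the Gini deviation $\mathrm{GD}(X)=\frac12\mathbb E|X_1-X_2|$ involves only two iid copies of $X$.

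Han, Wang and Wu (2025) turned this feature into an axiom, *sample representability*:
$$\rho(X)=\mathbb E[f(X_1,\dots,X_n)]\quad\text{for some } n \text{ and } f. \tag{1}$$
Together with symmetry, comonotonic additivity and continuity, it characterizes the linear combinations of the higher-order Gini deviations
$$\mathrm{GD}_n(X)=\tfrac1n\,\mathbb E\Big[\max_{i\le n}X_i-\min_{i\le n}X_i\Big].$$
The associated coefficients are $\mathrm{GC}_n=\mathrm{GD}_n/\mathbb E$. Unlike the other three axioms, (1) prescribes a formula. This raises the question of which judgments about inequality force that formula.

Our answer, Theorem 1, is an independence axiom. Suppose that income is redistributed within one group, and that $n$ other groups are given. If the redistribution leaves inequality unchanged whenever the group is merged with fewer than $n$ of them, it must leave inequality unchanged when the group is merged with all $n$. For regular, nondegenerate indices, this axiom is equivalent to (1) up to a transformation that may depend on the mean. It is also equivalent to Shorrocks' condition with unions of up to $n$ groups in place of single groups. No form is imposed on the aggregation rule.

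The closest earlier result on inequality measurement is due to Ebert (2010). He characterized families extending the Gini indices by a decomposition whose between-group term is built from pairs of individuals. His decomposition is additive by assumption and is of order two. Heikkuri and Schief (2026) axiomatized the within-group and between-group terms of the Gini coefficient, taking the index as given.

In decision theory, (1) is the polynomial utility of Machina (1982). The case $n=1$ is expected utility, and Chew, Epstein and Segal (1991) obtained the case $n=2$ from mixture symmetry. We are not aware of an earlier characterization, for $n\ge3$, by a fixed finite number of ordinal comparisons.

Sections 2 and 3 give the setting and the main theorem. Section 4 treats relative indices, the Gini deviation and signed Choquet integrals. Section 5 treats lotteries, and Section 6 concludes. The proofs are collected in Appendix A.

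## 2 Populations and indices

Fix an open interval $J\subseteq\mathbb R$ of incomes, and write $[n]=\{1,\dots,n\}$. All distributions in this paper have finite support. A *population* is a nonzero, nonnegative, finitely supported measure $\mu$ on $J$. Its size is $s(\mu)=\int\mathrm d\mu$ and its total income is $m(\mu)=\int x\,\mathrm d\mu$. Merging populations is addition, and we write $b_S=\sum_{i\in S}b_i$.

An *index* is a real function $I$ of distributions with two properties.

- It is continuous in the probabilities on each finite support.
- It satisfies the *strict transfer principle*: $I(F)<I(G)$ whenever $F\le_{\rm cx}G$ and $F\ne G$.

We put $I(\mu)=I(\mu/s(\mu))$, and write $I(X)$ for the value at the law of $X$. A *signed Choquet integral* is a functional
$$\rho_h(X)=\int_0^\infty h(\mathbb P(X>x))\,\mathrm dx+\int_{-\infty}^0\big(h(\mathbb P(X>x))-h(1)\big)\,\mathrm dx,$$
where $h$ has bounded variation and $h(0)=0$. The functional $\mathrm{GD}_n$ has the strictly concave distortion function $(1-t^n-(1-t)^n)/n$. Thus $\mathrm{GD}_n$ is an index, and so is $\mathrm{GC}_n$ when $J=(0,\infty)$.

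Let $V$ be the space of finitely supported signed measures on $J$, and let $W=\{v\in V:s(v)=m(v)=0\}$ be the space of *redistributions*. For a finite $K\subset J$ with at least three points, put
$$V_K=\mathbb R^K,\qquad C_K=(0,\infty)^K,\qquad W_K=W\cap V_K .$$
If $I|_{C_K}$ is differentiable at $z$, let $g(z)$ be the restriction of its differential to $W_K$. This linear form is the marginal response of the index to redistributions. "Almost every" (a.e.) refers to Lebesgue measure.

## 3 An ordinal framework for sample representability

### 3.1 Axioms

Fix $n\ge1$. We consider two axioms.

**[B$_n$] Independence of order $n$.** Let $a,a',b_1,\dots,b_n$ be populations, where $a$ and $a'$ have the same size and mean. If $I(a+b_S)=I(a'+b_S)$ for every $S\subsetneq[n]$, including $S=\varnothing$, then the same holds for $S=[n]$.

**[D$_n$] Decomposability of order $n$.** For populations $b_0,\dots,b_n$, the value $I(b_0+\dots+b_n)$ is a function of their sizes, their means, and the values $I(b_S)$ for $\varnothing\ne S\subsetneq\{0,\dots,n\}$.

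Both axioms are unaffected by strictly increasing transformations of $I$. Axiom [B$_1$] is the usual independence axiom for indifferences, restricted to equal means, and [D$_1$] is Shorrocks' condition. Merging two of the groups shows that [B$_n$] implies [B$_{n+1}$].

We also use two technical conditions.

**[R] Regularity.** For every $K$, the index is locally Lipschitz on $C_K$, and $g\ne0$ a.e.

**[N$_n$] Nondegeneracy.** Every finite subset of $J$ lies in a finite $K$ for which some nonempty open $U\subseteq C_K$ has the following property. For a.e. $(z,b_1,\dots,b_{3n})\in V_K^{3n+1}$ such that $z+b_S\in U$ whenever $|S|\le n-1$, the forms $g(z+b_S)$, $|S|\le n-1$, are linearly independent.

Condition [R] allows kinks, and it implies [N$_1$]. Condition [N$_n$] says that, in some region, redistribution within one group can independently steer the inequality of its unions with fewer than $n$ other groups. It rules out independence of any order below $n$.

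### 3.2 Axiomatic characterization

**Theorem 1.** *Let $I$ be an index satisfying [R] and [N$_n$]. The following are equivalent.*

1. *$I$ satisfies [B$_n$].*
2. *$I$ satisfies [D$_n$].*
3. *There are a symmetric $f:J^n\to\mathbb R$ and a function $\Psi$, strictly increasing in its second argument, such that*
$$I(X)=\Psi\big(\mathbb E[X],\ \mathbb E[f(X_1,\dots,X_n)]\big). \tag{2}$$

*In that case, $\mathbb E[f(X_1,\dots,X_n)]$ is unique up to a positive factor and the addition of a polynomial in $\mathbb E[X]$ of degree at most $n$.*

The difficulty is that [B$_n$] contains no numerical relation. It yields only a linear dependence, with unknown coefficients, among the marginal responses at the vertices of a cube. We glue cubes together to show that these coefficients come from a single weight function, and that the weighted response is a polynomial. We then prove that this polynomial is a gradient and extend the representation from $U$ to all populations.

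The gluing step is a measurable, higher-dimensional version of the argument that a net whose parameter rectangles are all planar is a projective translation surface; see Bobenko, Pottmann and Rörig (2020). Recovering one vertex of a cube from the others also underlies the structure theory of Host, Kra and Maass (2010).

The next result shows that the technical conditions hold in the main cases of interest.

**Proposition 1.** *Every mixture-concave index satisfies [R]. An index satisfying [R] satisfies [N$_n$] in each of the following cases.*

- *(a) $n=2$, and $I$ is strictly mixture-quasi-concave on each set of distributions with a common mean.*
- *(b) $n\ge2$, $I$ has the form (2), and $\mathbb E[f(X_1,\dots,X_n)]$ is not a polynomial in finitely many expectations of functions of fewer than $n$ draws.*
- *(c) $n\ge2$, and $I$ has the form (2) with $\mathbb E[f(X_1,\dots,X_n)]=\rho_h(X)$, where $h$ is a polynomial of degree exactly $n$.*

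*In particular, for $k\ge2$, the indices $\mathrm{GD}_k$ and $\mathrm{GC}_k$ satisfy [B$_n$] if and only if $n\ge2\lfloor k/2\rfloor$.*

**Example 1.** Nondegeneracy cannot be omitted from Theorem 1. On $J=(0,\infty)$, consider the regular index
$$I(X)=\frac{\mathbb E[X^2]}{\mathbb E[X^{1/2}]\,\mathbb E[X]^{3/2}},$$
which for a given mean is a weighted utility in the sense of Chew (1983). After cross-multiplication, the equation $I(a+b)=I(a'+b)$ is affine in $b$, so [B$_2$] holds.

Now fix the mean and a support of four points. The level sets of $I$ are open pieces of the hyperplanes $\mathbb E[X^2]=r\,\mathbb E[X^{1/2}]$. These hyperplanes have a common point among the signed measures with that size and mean. A polynomial that is constant on each level set is therefore constant, and (2) fails for every $n$.

## 4 Characterizations of families of indices

### 4.1 Relative indices

Let $e_j$ be the $j$th elementary symmetric polynomial in $n$ variables, with $e_0=1$.

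**Theorem 2.** *Let $J=(0,\infty)$, and let $I$ be a scale-invariant index satisfying [R] and [N$_n$]. Then [B$_n$], or equivalently [D$_n$], holds if and only if*
$$I(X)=\psi\left(\mathbb E\left[f\left(\frac{X_1}{\mathbb E[X]},\dots,\frac{X_n}{\mathbb E[X]}\right)\right]\right),$$
*where $\psi$ is strictly increasing and the symmetric function $f$ satisfies*
$$f(\lambda\mathbf x)=\lambda^\alpha\big(f(\mathbf x)+\beta\, e_\alpha(\mathbf x)\log\lambda\big),\qquad\lambda>0, \tag{3}$$
*for some $\alpha,\beta\in\mathbb R$. The logarithmic term is absent unless $\alpha\in\{0,\dots,n\}$.*

For $n=1$, the solutions of (3) are the multiples of $x^\alpha$, $\log x$ and $x\log x$, up to affine terms. This is the generalized entropy family. The coefficient $\mathrm{GC}_n$ corresponds to $\alpha=1$ and $\beta=0$. Thus the Theil index and the higher-order Gini coefficients solve the same problem at different orders.

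### 4.2 The Gini deviation

The assumptions of the next theorem are among the Gini axioms of Han, Wang and Wu (2025), with convex-order consistency and mixture-concavity in their strict forms. We assume neither sample representability, comonotonic additivity nor symmetry.

**Theorem 3.** *Let $J=\mathbb R$. Let $I$ be a location-invariant, positively homogeneous and strictly mixture-concave index with*
$$\sup\{I(X)/\mathbb E[X]:X\ge0,\ \mathbb E[X]>0\}=1.$$
*Then $I$ satisfies [B$_2$] if and only if $I=\mathrm{GD}$.*

### 4.3 Signed Choquet integrals

For signed Choquet integrals, decomposability suffices without [R], [N$_n$] or the transfer principle.

**Theorem 4.** *Let $J=\mathbb R$, and let $h$ be continuous at $0$ and $1$. Then $\rho_h$ satisfies [D$_n$] if and only if $h$ is a polynomial of degree at most $n$.*

For $n\ge2$, the symmetric signed Choquet integrals with such a distortion function are the linear combinations of $\mathrm{GD}_2,\dots,\mathrm{GD}_n$; see the proof of Theorem 1 of Han, Wang and Wu (2025). Within this class, their axiom (1) can therefore be replaced by an ordinal one.

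## 5 Preferences over lotteries

Let $I$ now be a preference functional that is continuous in the probabilities and strictly increasing in first-order stochastic dominance. Drop the requirement of equal means from [B$_n$], and define [R] and [N$_n$] with $W=\{v\in V:s(v)=0\}$.

**Theorem 5.** *Under these versions of [R] and [N$_n$], this version of [B$_n$] holds if and only if $I(X)=\psi(\mathbb E[f(X_1,\dots,X_n)])$ for a symmetric $f$ and a strictly increasing $\psi$.*

## 6 Conclusion

For regular, nondegenerate indices, the number of draws in sample representability has an ordinal meaning. It is the number of groups that must be examined together before overall inequality is determined.

We have not classified the degenerate indices, which include Example 1. We also use real population weights and finite supports, and we do not know whether [R] can be weakened to continuity. For these reasons, the case $n=1$ of Theorem 1 does not supersede the result of Shorrocks (1984).

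## Appendix A Proofs

A *$k$-cube* is a family $(z+b_S)_{S\subseteq[k]}$. It is *upward* if all its edges $b_i$ lie in $C_K$. For a polynomial map of degree at most $j$, the alternating sum over any $(j+1)$-cube vanishes. Hence its values on any cube are spanned by its values at the vertices with $|S|\le j$.

We also use Fréchet's theorem (Kuczma, 2009, Chapter 15). A locally bounded function on an interval whose differences of order $j+1$ vanish locally is a polynomial of degree at most $j$.

### Proof of Theorems 1 and 5

Put $\pi=(s,m)$ for Theorem 1 and $\pi=s$ for Theorem 5, so that $W=\ker\pi$. A *fiber* is a level set of $\pi$. Let $\mathcal S_K\subset W_K$ be the cone of mean-preserving spreads in the first case and of upward shifts of mass in the second. This cone has nonempty interior in $W_K$, and we fix an interior point $e$. Since $g\ge0$ on $\mathcal S_K$, we have $g(z)(e)>0$ whenever $g(z)\ne0$.

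Suppose that the representation holds, and put $P(\mu)=\int f\,\mathrm d\mu^n$. The values $\pi(\mu)$ and $I(\mu)$ determine $P(\mu)$, and $\pi(\mu)$ and $P(\mu)$ determine $I(\mu)$. The identity
$$\sum_{S\subseteq\{0,\dots,n\}}(-1)^{|S|}P(b_S)=0$$
then gives [D$_n$], without the means in the case of Theorem 5. Taking $b_0=a$ and $b_0=a'$ shows that [D$_n$] implies [B$_n$].

For the remaining implication, assume [B$_n$] and fix $K$ and $U$ as in [N$_n$]. By Rademacher's theorem, $I$ is differentiable a.e. on $C_K$.

**Step 1. If $I$ is differentiable at the vertices of an upward $n$-cube, the $2^n$ forms $g(z+b_S)$ are linearly dependent.**

Suppose they are independent. On a suitable $2^n$-dimensional subspace of $W_K$, the continuous map
$$v\mapsto\big(I(z+v+b_S)-I(z+b_S)\big)_{S\subseteq[n]}$$
has an invertible derivative at $0$. By Brouwer's fixed point theorem, the image of each neighborhood of $0$ contains a neighborhood of $0$. Some small $v$ therefore changes only the coordinate $S=[n]$. This contradicts [B$_n$] with $a=z$ and $a'=z+v$.

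**Step 2. The coefficients of the dependence come from one weight function.**

In this step, base points lie near a fixed point of $U$, and edges are so small that all points mentioned lie in $U$. By Fubini's theorem, [N$_n$] also applies to configurations with fewer than $3n$ edges.

Delete one vertex from an $n$-cube and take the opposite vertex as the base point. Condition [N$_n$] shows that the remaining forms are a.e. independent. Thus a.e. upward cube carries a relation
$$\sum_{S\subseteq[n]}(-1)^{|S|}\lambda_S\,g(z+b_S)=0, \tag{4}$$
which is unique up to a factor and has all $\lambda_S\ne0$. The ratios of the *weights* $\lambda_S$ are measurable functions of the cube.

Let $B$ be an upward $(n-1)$-cube, and put $A=B-a$ and $C=B+c$ with $a,c\in C_K$. Apply [N$_n$] at the base point of $B$, using $-a$, $c$ and the edges of $B$. It shows that the forms on $A\cup B\cup C$ are a.e. independent once the top vertices of $A$ and $C$ are deleted. The relations on these three layers therefore form a space of dimension at most two.

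Consequently, relation (4) for $A\cup C$ is a combination of those for $A\cup B$ and $B\cup C$. Both coefficients are nonzero, and the terms on $B$ cancel. We obtain two facts.

- (i) The weights that $A\cup B$ and $B\cup C$ assign to $B$ are proportional.
- (ii) If these weights are scaled to agree, then the resulting weights on $A$ and $C$ are those of $A\cup C$.

Fix an edge $(u,u')$ of an upward cube, with $u'-u\in C_K$. Describe the cube by this edge and the other $n-1$ edge vectors leaving $u$, each of which lies in $C_K$ or $-C_K$. By (i), the ratio of the weights at $u'$ and $u$ is a.e. independent of each of these vectors, including its sign. By Fubini's theorem, it a.e. equals a function $r(u,u')$ of the edge alone. By (ii),
$$r(u,u')\,r(u',u'')=r(u,u'')\quad\text{a.e.}$$

Choose $u_0$ such that this identity holds with $u=u_0$ for a.e. $(u',u'')$. On a small open box $U'\subset u_0+C_K$, put $w(u)=r(u_0,u)$. Then $w\ne0$ a.e., and the measurable map $G=wg$ satisfies
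$$\sum_{S\subseteq[n]}(-1)^{|S|}G(z+b_S)=0\quad\text{for a.e. upward cube in }U'. \tag{5}$$

**Step 3. The map $G$ is a polynomial on a smaller box.**

Choose an open box $U''$ and $\delta>0$ with $U''+[0,n\delta]^K\subset U'$. Choose $M$ such that $\{|G|>M\}\cap U'$ has measure less than $2^{-n}\delta^{|K|}$. If the $b_i$ are independent and uniform on $(0,\delta)^K$, each $z+b_S$ with $S\ne\varnothing$ has density at most $\delta^{-|K|}$. With positive probability, all these points satisfy $|G|\le M$. Hence (5) gives $|G|\le2^nM$ a.e. on $U''$.

We may now read (5) in the sense of distributions and differentiate in the edges. All derivatives of $G$ of order $n$ vanish. So $G$ agrees a.e. on $U''$ with a polynomial map $\omega:V_K\to W_K^*$ of degree at most $n-1$. By [N$_n$], some minor is a nonzero polynomial, and therefore
$$\omega(z+b_S),\ |S|\le n-1,\ \text{are independent for a.e. }(z,b_1,\dots,b_{3n})\in V_K^{3n+1}. \tag{6}$$

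For $n\ge2$, it follows that $\omega(u)$ cannot lie, for a.e. $u$, in the span of $\theta_1(u)$ and $\theta_2(u)$ for polynomial maps $\theta_1,\theta_2$ of degree at most $n-2$. Otherwise the forms in (6) would span a space of dimension at most
$$2\sum_{j\le n-2}\binom{3n}{j}<\sum_{j\le n-1}\binom{3n}{j}.$$
The inequality holds because $\binom{3n}{j-1}<\frac12\binom{3n}{j}$ for $1\le j\le n-1$.

In particular, $\omega$ has degree exactly $n-1$, and its components have no nonconstant common factor. This has two consequences, both trivial for $n=1$.

- (iii) The zero set of $\omega$ has codimension at least two.
- (iv) A polynomial map of degree at most $n-1$ that is parallel to $\omega$ on an open set is a constant multiple of $\omega$.

**Step 4. The form $\omega$ is closed along the fibers.**

For $a,b\in W_K$, write $\mathrm d\omega(a,b)=\partial_a\omega(b)-\partial_b\omega(a)$. Choose $v\in W_K$ with $\omega(v)\not\equiv0$, and consider the polynomial vector fields
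$$\xi=\omega(v)a-\omega(a)v,\qquad\eta=\omega(v)b-\omega(b)v.$$
On $U''$ we have $\xi I=\eta I=0$ a.e. Since $I$ is Lipschitz, these identities hold in the sense of distributions, and so $[\xi,\eta]I=0$ a.e. Because $g$ is a.e. a nonzero multiple of $\omega$, we obtain $\mathrm d\omega(\xi,\eta)=-\omega([\xi,\eta])=0$. Expanding and dividing by $\omega(v)$ gives the polynomial identity
$$\omega(v)\,\mathrm d\omega(a,b)=\omega(a)\,\mathrm d\omega(v,b)-\omega(b)\,\mathrm d\omega(v,a).$$
It extends to all $v\in W_K$ by continuity.

If $\mathrm d\omega(a,b)\not\equiv0$, then $\omega$ lies a.e. in the span of $\mathrm d\omega(\cdot,a)$ and $\mathrm d\omega(\cdot,b)$. These maps have degree at most $n-2$, which contradicts Step 3. Hence $\mathrm d\omega=0$.

Fix a complement of $W_K$ in $V_K$. For $p$ in this complement and $v\in W_K$, define
$$P(p+v)=\int_0^1\omega(p+tv)(v)\,\mathrm dt. \tag{7}$$
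Then $P$ is a polynomial of degree at most $n$, and $\mathrm dP|_{W_K}=\omega$.

**Step 5. The forms $g$ and $\omega$ are parallel a.e. on all of $C_K$.**

Let $O$ be the largest open subset of $C_K$ on which they are a.e. parallel. We claim that $u\in O$ whenever $u,b\in C_K$ and $u-b,\dots,u-nb\in O$.

Take $u'$ near $u$ and $b_1,\dots,b_n$ near $b$. For a.e. such choice, the forms $g(u'-b_S)$ with $S\ne\varnothing$ are nonzero multiples of $\omega(u'-b_S)$, and they are independent by (6). By Step 1, $g(u')$ lies in their span. Since $\deg\omega\le n-1$,
$$g(u')\in\operatorname{span}\{\omega(u'-b_S):|S|\le n-1\}.$$
Repeat this with a second set of $n$ edges. By (6), applied to all $2n$ edges, the two spans a.e. meet only in the line through $\omega(u')$. This proves the claim.

Let $o\in O$ and $u\in o+C_K$. If the segment from $o$ to $u$ had a first point $u^*$ outside $O$, the claim with $b=(u^*-o)/n$ would give a contradiction. Hence $o+C_K\subseteq O$.

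Now $g(\lambda u)=g(u)/\lambda$, so $\omega(\lambda\,\cdot)$ is parallel to $\omega$ on an open set for each $\lambda>0$. By (iv), $\omega$ is homogeneous of degree $n-1$, and $P$ is then homogeneous of degree $n$. Thus $O$ is a cone, and $O=C_K$.

**Step 6. The functions $I$ and $P$ order each fiber in the same way.**

By Step 5 and continuity, each $\omega(u)$ with $u\in C_K$ is either nonnegative or nonpositive on $\mathcal S_K$. Thus $\omega(u)(e)\ne0$ whenever $\omega(u)\ne0$. By (iii), the set $\{u\in C_K:\omega(u)\ne0\}$ is connected. After a change of sign, we may assume that $\omega\ge0$ on $\mathcal S_K$ throughout $C_K$.

It follows that $P$ is strictly increasing in $C_K$ along interior directions of $\mathcal S_K$. Otherwise $P$ would be constant on a relatively open subset of a fiber, and hence on the whole fiber. Then $\omega$ would vanish on that fiber and all its multiples, contradicting (iii).

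Near a point where $\omega\ne0$, complete $(\pi,P)$ to smooth coordinates $(\pi,P,y)$. Step 5 gives $\partial_yI=0$ a.e. Since $I$ is Lipschitz, it is locally a function of $(\pi,P)$.

Fix a fiber that meets $C_K$, and call its intersection with $C_K$ the open fiber. Its closure has a least element $\underline u$ and a greatest element $\overline u$ in the order defined by $\mathcal S_K$. In Theorem 1, these are supported on the points of $K$ adjacent to the mean and on the endpoints of $K$, respectively. In Theorem 5, they are the point masses at the endpoints. For $y$ in the open fiber, $y-\underline u$ and $\overline u-y$ are interior to $\mathcal S_K$. Both $P$ and $I$ therefore increase strictly along the broken line from $\underline u$ through $y$ to $\overline u$.

Let $u,u'$ lie in the open fiber, with $P(u)=P(u')=p$. As $y$ moves from $u$ to $u'$, the broken line meets $\{P=p\}$ in a unique point, which moves continuously from $u$ to $u'$. If $p$ is not a critical value of $P$ on the fiber, $I$ is locally constant along this path, and so $I(u)=I(u')$. If $p$ is critical, move $u$ and $u'$ slightly in the direction $e$ to a common noncritical value, which is possible by Sard's theorem, and pass to the limit.

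Thus $I=\psi(P)$ on the open fiber. Following any one broken line shows that $\psi$ is continuous and strictly increasing on $[P(\underline u),P(\overline u)]$. By continuity, the identity extends to the closure of the open fiber.

**Step 7. Passage to all supports.**

Let $K\subset K'$ both be as in [N$_n$]. By Step 6, $P_{K'}$ and $P_K$ order the fibers in $C_K$ alike. The restriction of $\omega_{K'}$ to $V_K$ and $W_K$ is therefore parallel to $\omega_K$. By (iv), it is a constant multiple of $\omega_K$, and the constant is positive.

Fix one such set $K_0$. For $K\supseteq K_0$, normalize $\omega_K$ so that it restricts to $\omega_{K_0}$, and use in (7) a fixed complement contained in $V_{K_0}$. Any two such sets lie in a third, so the polynomials $P_K$ are compatible. They define a homogeneous polynomial $P$ of degree $n$ on $V$. Evaluating its polarization at point masses gives a symmetric $f$ with $P(\mu)=\int f\,\mathrm d\mu^n$. Step 6 now yields the representation.

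If $P'$ gives another representation, the same use of (iv) shows that $\mathrm dP'=a\,\mathrm dP$ along $W$ for some $a>0$. So $P'-aP$ is a homogeneous polynomial of degree $n$ in $\pi$. This proves uniqueness. ∎

### Proof of Proposition 1

A mixture-concave index is locally Lipschitz on $C_K$. If $g(z)=0$, concavity makes $z$ a maximizer on its fiber, contrary to the transfer principle. This proves [R].

**(a)** Fix $0\ne v\in W_K$, and suppose that $g(u)\ne0$ and $g(u)(v)=0$. If $I(u+tv)>I(u)$ for some $u+tv\in C_K$, then $I(u+tv-\epsilon e)>I(u)$ for small $\epsilon>0$. Quasi-concavity gives $g(u)(tv-\epsilon e)\ge0$, which contradicts $g(u)(e)>0$. So $u$ maximizes $I$ on its line in the direction $v$, and by strictness each line has at most one such point.

By Fubini's theorem, $\{u:g(u)(v)=0\}$ is null. Hence $g$ a.e. avoids any given proper subspace of $W_K^*$. If $|K|\ge9$, the forms at a.e. seven points are independent, which is [N$_2$].

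In (b) and (c), let $P(\mu)=\int f\,\mathrm d\mu^n$ and $\omega=\mathrm dP|_W$. By [R], $g$ is a nonzero multiple of $\omega$ at a.e. point where $\omega\ne0$. It therefore suffices to find one configuration of signed measures for which the forms in (6) are independent. The corresponding minor is then a nonzero polynomial for every sufficiently large $K$.

**(b)** For a vector space $E$, let $R(E)$ be the graded algebra whose degree-$j$ elements restrict to forms of degree $j$ on all finite-dimensional subspaces. Let $R_+^2$ be the span of the products of two elements of positive degree.

We use Theorem 1.2 of Erman, Sam and Snowden (2019). It concerns a graded algebra whose degree-zero part is a field of characteristic zero, and in which every nonzero homogeneous element of positive degree has a nonzero image under some derivation of negative degree. It states that homogeneous elements of positive degree that are linearly independent modulo $R_+^2$ are algebraically independent. Directional derivatives show that it applies to $R(E)$.

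We have $P|_W\notin R_+^2$. Otherwise $P\in R_+^2$ in $R(V)$, because $P$ differs from an extension of $P|_W$ by multiples of $s$ and $m$. Every form of degree $j$ on $V$ is an integral against $\mu^j$, so this would contradict the hypothesis.

For $v_1,\dots,v_M\in W$, write $P(\sum_iu_iv_i)=\sum_\gamma u^\gamma P_\gamma(v_1,\dots,v_M)$. The $P_\gamma$ have distinct multidegrees. A linear relation modulo $R_+^2$ would thus put a single $P_\gamma$ in $R_+^2$, and setting all $v_i$ equal would give $P|_W\in R_+^2$. Hence the $P_\gamma$ are algebraically independent.

Take the $v_i$ to be $z$, $b_1,\dots,b_{3n}$ and further vectors $w_T$, one for each $T\subseteq[3n]$ with $|T|\le n-1$. Denote the corresponding coordinates by $u_0$, $u_1,\dots,u_{3n}$ and $y_T$. The determinant of $\big(\omega(z+b_S)(w_T)\big)_{S,T}$ is a polynomial in the $P_\gamma$. This polynomial is nonzero, because the form
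$$\sum_Ty_T\,u_0^{\,n-1-|T|}\prod_{i\in T}u_i$$
produces the triangular matrix $(\mathbf 1_{\{T\subseteq S\}})$. By algebraic independence, the determinant is nonzero for some choice of the vectors.

**(c)** For $K=\{x_1<\dots<x_k\}$, the size and the tail masses $T_j(\mu)=\mu((x_j,\infty))$, $j<k$, are coordinates on $V_K$. When $s(\mu)=1$, the form $\omega(\mu)$ corresponds to the vector $(h'(T_j(\mu)))_{j<k}$ modulo constant vectors. Take $s(z)=1$ and $s(b_i)=0$.

The functions $1$ and $h'(t+\tau_S)$, $|S|\le n-1$, of $(t,\tau_1,\dots,\tau_{3n})$ are linearly independent. To see this, take a maximal $S$ that occurs in a relation. If $S\ne\varnothing$, apply $\prod_{i\in S}\partial_{\tau_i}$ and use $h^{(|S|+1)}\not\equiv0$. If $S=\varnothing$, use that $h'$ is nonconstant. Each $j$ lets us evaluate these functions at a freely chosen point, so large $k$ gives the required independence.

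Finally, the distortion function of $\mathrm{GD}_k$ has degree $d=2\lfloor k/2\rfloor$. Thus $\mathrm{GD}_k$ and $\mathrm{GC}_k$ are regular, have the form (2) with $d$ draws, and satisfy [B$_d$] and [N$_d$]. Step 1 shows that [B$_{d-1}$] is incompatible with [N$_d$]. ∎

### Proof of Theorem 2

An index of the stated form satisfies (2) by (3). Conversely, take $f$ from Theorem 1.

Since $\omega\ge0$ on spreads, $x\mapsto\int f(x,\cdot)\,\mathrm d\mu^{n-1}$ is convex, hence continuous, for every population $\mu$. By polarization, $f$ is separately continuous and therefore Borel measurable.

Scale invariance and the uniqueness in Theorem 1 give
$$f(\lambda\mathbf x)=a(\lambda)f(\mathbf x)+\sum_{j=0}^nc_j(\lambda)e_j(\mathbf x),\qquad a(\lambda)>0.$$
The functions $f,e_0,\dots,e_n$ are linearly independent by the transfer principle. So $a$ and the $c_j$ are measurable, $a$ is multiplicative, and $a(\lambda)=\lambda^\alpha$ for some $\alpha$. Moreover,
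$$c_j(\lambda\lambda')=\lambda^\alpha c_j(\lambda')+(\lambda')^jc_j(\lambda).$$

If $j\ne\alpha$, symmetry in $\lambda$ and $\lambda'$ gives $c_j(\lambda)=\beta_j(\lambda^j-\lambda^\alpha)$. Replacing $f$ by $f-\beta_je_j$ removes this term. If $j=\alpha$, then $c_j(\lambda)/\lambda^\alpha$ is measurable and additive in $\log\lambda$, so it equals $\beta\log\lambda$. This proves (3). Applying (2) to $X/\mathbb E[X]$ completes the proof. ∎

### Proof of Theorem 3

The functional $\mathrm{GD}(F)=\int F(1-F)\,\mathrm dx$ has all the stated properties. Conversely, assume [B$_2$]. Proposition 1 gives [R] and [N$_2$], so (2) holds with some $Q(X)=\mathbb E[f(X_1,X_2)]$.

For each increasing affine map $\gamma$, uniqueness gives
$$Q(\gamma X)=a(\gamma)Q(X)+c_\gamma(\mathbb E[X]),$$
where $a(\gamma)>0$ and $c_\gamma$ is a polynomial of degree at most two. The factor $a$ is multiplicative. It equals one on translations, since translations are commutators.

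Put $q(x)=f(x,x)$ and $\widetilde Q(X)=Q(X)-q(\mathbb E[X])$. Applying the last display to constants and subtracting gives
$$q(\gamma x)=a(\gamma)q(x)+c_\gamma(x),\qquad\widetilde Q(\gamma X)=a(\gamma)\widetilde Q(X). \tag{8}$$
Both $\widetilde Q$ and $I$ are location invariant and vanish on constants, so they order all distributions alike. By positive homogeneity of $I$, the function $a$ is strictly increasing on dilations. Hence $a(\lambda)=\lambda^p$ and $\widetilde Q=cI^p$ for some $p,c>0$.

Since $Q$ and $I$ are continuous in the probabilities, $q$ is continuous. By (8) for translations and Fréchet's theorem, $q$ is a polynomial of degree at most three. By (8) for dilations, its cubic coefficient vanishes unless $p=3$.

Let $X_\epsilon$ be Bernoulli with mean $\epsilon$. The normalization gives $I(X_\epsilon)\le\epsilon$. The variable $X_\epsilon/\epsilon$ increases in convex order as $\epsilon$ decreases, so $I(X_\epsilon)/\epsilon$ stays bounded away from zero as $\epsilon\downarrow0$. Therefore the polynomial $\epsilon\mapsto\widetilde Q(X_\epsilon)$ vanishes to order exactly $p$ at $0$.

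This polynomial also vanishes at $1$ and has degree at most three, so $p\in\{1,2\}$. Then $q$ has degree at most two, hence so does this polynomial, and $p=1$.

It follows that $\widetilde Q(X)=\mathbb E[\tilde f(X_1,X_2)]$ for a unique symmetric $\tilde f$. By (8), $\tilde f$ is translation invariant and positively homogeneous, so it is a multiple of $|x-y|$. The normalization gives $I=\mathrm{GD}$. ∎

### Proof of Theorem 4

If $h$ is a polynomial of degree at most $n$, then $\rho_h$ is a linear combination of the expected minima of at most $n$ draws. So (1) holds, and [D$_n$] follows as in Theorem 1.

Conversely, assume [D$_n$]. For $t=(t_0,\dots,t_n)\in(0,1)^{n+1}$, let $\bar t_S$ be the average of the $t_i$ with $i\in S$. Let $\Lambda(t)$ list the coordinates of $t$ and the values $h(\bar t_S)$ for nonempty proper $S$. Let $H(t)$ be the value of $h$ at the average of all coordinates.

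Take a coordinatewise chain $t^1\ge\dots\ge t^M$ and lengths $\ell_1,\dots,\ell_M>0$. Consider $n+1$ groups of unit size supported on $0,\ell_1,\ell_1+\ell_2,\dots$, where group $i$ has survival probability $t_i^j$ on the $j$th gap. Their means and the values of their proper unions are listed by $\sum_j\ell_j\Lambda(t^j)$. The value of the full union is $\sum_j\ell_jH(t^j)$. The lengths range over an open set, so by [D$_n$] every linear relation among the $\Lambda(t^j)$ also holds among the $H(t^j)$.

Call an open box *saturated* if the values of $\Lambda$ on it are spanned by the values on one chain lying below the whole box. On a saturated box, $H$ is a fixed linear function of $\Lambda$. Taking one difference in each of the $n+1$ coordinates annihilates $\Lambda$. By Fréchet's theorem, $h$ is a polynomial of degree at most $n$ on the interval of averages of the box.

Every open box contains a saturated one. Indeed, choose a sub-box that minimizes the maximal rank of $\Lambda$ on chains, and inside it choose two boxes, one below the other. A chain of maximal rank in the lower box spans the values on the upper box. Hence $h$ is locally a polynomial of degree at most $n$ on a dense open set $D\subseteq(0,1)$.

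Given $\alpha\in(0,1)$, choose $t$ with overall average $\alpha$ and all proper averages in $D$. This is possible because each proper average is a nonconstant affine function on the hyperplane of points with overall average $\alpha$. The map $\Lambda$ is polynomial on a box around $t$, so its values on every open subset of that box have the same span. We can therefore build a spanning chain, one point at a time, below a smaller box around $t$. This smaller box is saturated, and $h$ is a polynomial of degree at most $n$ near $\alpha$.

Thus $h$ is a single such polynomial on $(0,1)$, and on $[0,1]$ by continuity at the endpoints. ∎
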